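\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\Rm}{\mathbb{R}^m}
\newcommand{\nat}{{\rm nat}}
\newcommand{\nor}{{\rm nor}}
\newcommand{\SOL}{{\rm SOL}}

\title{On Non-Monotone Variational Inequalities without Degree Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Arefizadeh and Nedi\'c:
a continuous Variational Inequality (VI) over a closed convex set is solvable
when its natural mapping stays within a bounded distance of the natural mapping
of a $\xi$-monotone VI. The proof uses the projection inequality, the
monotonicity inequality, and Brouwer's theorem on a ball, once each. It also
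removes the Lipschitz assumption from the theorem and gives an explicit bound
on all solutions.
\end{abstract}

\section{Introduction}\label{sec-intro}

Variational Inequalities (VIs) provide a common language for optimality
conditions, complementarity problems, and equilibria of games~\cite{FP}. Over a
compact convex set, every continuous VI is solvable, as shown by Hartman and
Stampacchia~\cite{HS}. Over an unbounded set, a further condition is needed.
Classical choices are coercivity~\cite{FP} and the absence of exceptional
families of elements, studied by Isac and Zhao~\cite{IZ} and by Isac and
Cojocaru~\cite{IC}, among others. Recently, Arefizadeh and Nedi\'c~\cite{AN}
obtained two kinds of conditions for non-monotone VIs. The first asks that a
Jacobian be non-singular away from the zeros of a residual mapping. The second
asks that the natural mapping of the VI be uniformly close to that of a
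Lipschitz continuous $\xi$-monotone mapping~$\varphi$.

In this paper, our main subject is the second result, Theorem~8 of~\cite{AN},
which is the existence theorem of that work with the most involved proof. That
proof, the only one we know of, joins $\varphi$ to the identity by a family of
mappings. It solves the VI of each member by the existence and uniqueness
theorem for $\xi$-monotone VIs, bounds these solutions uniformly, and applies a
global error bound to each member. It then computes a degree by homotopy
invariance and transfers it to the given VI by the nearness property of the
degree. We show that all of these steps can be omitted. The idea is to compare
$\varphi(x)$, not with the value of $\varphi$ at a solution of an auxiliary VI,
but with its value at a rescaled \emph{difference of the two natural mappings}.
This point is bounded by hypothesis, so no auxiliary VI has to be solved.
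The contributions are as follows:

\noindent
(1)~A proof of Theorem~8 of~\cite{AN} from Brouwer's theorem and two lines of
inequalities (Theorem~\ref{thm-main}).

\noindent
(2)~A stronger statement from the same proof: $\varphi$ need only be
continuous, and all solutions lie in an explicit ball. This admits exponents
$\xi>2$, which the Lipschitz assumption excludes.

Our argument builds on several standard ideas. The fixed point formulation of a
VI is classical~\cite{Eaves,FP}. Combining an a priori bound with the radial
retraction onto a ball is Schaefer's method~\cite{Schaefer} for the
Leray--Schauder principle, and alternatives of this type have been applied to
VIs in~\cite{IZ,IC}. The projection inequality is paired with monotonicity in
Pang's error bound~\cite{Pang}. What we add is the choice of the comparison
point and the estimate that follows from it.

For completeness, we also prove the Jacobian-based results of~\cite{AN}
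(Theorems~2 and~3 and Corollaries~2--4 there) without an inverse mapping
theorem. For these we claim no new method. Minimizing the residual is the
classical argument in normal solvability~\cite{Pokh}, and Arefizadeh and
Nedi\'c apply it to the normal mapping, through Clarke's chain rule, in
Theorem~6 of their later paper~\cite{AN2}.

The paper proceeds as follows. Section~\ref{sec-notions} fixes the notation.
Section~\ref{sec-main} contains the proofs; the proof of the main theorem, in
Section~\ref{ss-fixed}, is independent of the rest of that section.
Section~\ref{sec-concl} gives a summary.

\section{Notions and Terminology}\label{sec-notions}

In this section, we collect the definitions that we need. Throughout,
$K\subseteq\Rm$ is nonempty, closed, and convex, and $\|\cdot\|$ is the
Euclidean norm.

\begin{defn}[Variational Inequality \cite{FP}]
Let $F$ be an $\Rm$-valued mapping defined at least on $K$. A solution of
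VI$(K,F)$ is a point $x\in K$ with
\[\langle F(x),y-x\rangle\ge0\qquad\hbox{for all }y\in K.\]
We write $\SOL(K,F)$ for the set of these points.
\end{defn}

\begin{defn}[$\xi$-Monotone Mapping \cite{FP}]
Let $\xi>1$ and $c>0$. A mapping $\varphi:\Rm\to\Rm$ is $\xi$-monotone with
constant $c$ if
\[\langle\varphi(x)-\varphi(y),x-y\rangle\ge c\|x-y\|^\xi
\qquad\hbox{for all }x,y\in\Rm.\]
\end{defn}

The Euclidean projection $\Pi_K$ is non-expansive, and $z=\Pi_K[v]$ is the
unique point of $K$ satisfying the projection inequality
\begin{equation}\label{eq-proj}
\langle v-z,y-z\rangle\le0\qquad\hbox{for all }y\in K.
\end{equation}

\begin{defn}[Natural and Normal Mappings \cite{FP}]
For $F$ defined on $\Rm$ and on $K$, respectively, let
\[F_K^\nat(x)=x-\Pi_K[x-F(x)],\qquad
F_K^\nor(v)=v-\Pi_K[v]+F(\Pi_K[v]),\qquad x,v\in\Rm.\]
\end{defn}

Taking $v=x-F(x)$ and $z=x$ in~\eqref{eq-proj}, we see that
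\begin{equation}\label{eq-fixed}
x\in\SOL(K,F)\iff x=\Pi_K[x-F(x)]\iff F_K^\nat(x)=0.
\end{equation}
Similarly, if $F_K^\nor(v)=0$ and $z=\Pi_K[v]$, then $v-z=-F(z)$,
and~\eqref{eq-proj} gives $z\in\SOL(K,F)$.

Finally, a mapping $F$ is \emph{norm-coercive} if $\|F(x)\|\to\infty$ as
$\|x\|\to\infty$ within its domain.

\section{Main Results}\label{sec-main}

In this section, we first dispose of the Jacobian-based results, for
unconstrained and then for constrained VIs. After that, we prove the main
theorem.

\subsection{Unconstrained VI}

The solutions of VI$(\Rm,F)$ are the zeros of $F$. We write $\nabla F(x)$ for
the Jacobian matrix of $F$ at $x$.

\begin{thm}[Theorems 2 and 3 \cite{AN}]\label{thm-smooth}
Let $F:\Rm\to\Rm$ be differentiable, with $\nabla F(x)$ non-singular whenever
$F(x)\ne0$. If $F$ has a closed range or is norm-coercive, then $F$ has a zero.
\end{thm}

\begin{proof}
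A nonempty closed set has a point of least norm, and a continuous coercive
function has a minimizer. Thus, in either case, $\frac12\|F\|^2$ has a
minimizer $\bar x$. Its gradient $\nabla F(\bar x)^TF(\bar x)$ vanishes, which
is impossible unless $F(\bar x)=0$.
\end{proof}

\subsection{Constrained VI}

For a general set $K$, we use two approaches. One minimizes a residual, as
above. The other looks for a fixed point in~\eqref{eq-fixed}.

\subsubsection{Least Residual Approach}

The natural and normal mappings are in general not differentiable, so we use
the following notion.

\begin{defn}[Generalized Jacobian \cite{Clarke}]
For a locally Lipschitz mapping $\Phi:\Rm\to\Rm$, the set $\partial\Phi(x)$ is
the convex hull of all limits of $\nabla\Phi(x^k)$, where $x^k\to x$ through
points of differentiability. It has maximal rank if all of its elements are
non-singular.
\end{defn}

By Rademacher's theorem, $\Phi$ is differentiable almost everywhere. Its
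Jacobians are locally bounded, so $\partial\Phi(x)$ is nonempty and compact.
The next proof uses the separation and integration technique of
Clarke~\cite{Clarke}.

\begin{thm}\label{thm-lip}
Let $\Phi:\Rm\to\Rm$ be locally Lipschitz, with $\partial\Phi(x)$ of maximal
rank whenever $\Phi(x)\ne0$. If $\Phi$ has a closed range or is norm-coercive,
then $\Phi$ has a zero.
\end{thm}

\begin{proof}
As before, $\theta=\frac12\|\Phi\|^2$ has a minimizer $\bar x$. Suppose that
$\Phi(\bar x)\ne0$. Then the compact convex set
$C=\{A^T\Phi(\bar x)\mid A\in\partial\Phi(\bar x)\}$ omits the origin. Hence
$q=\Pi_C[0]\ne0$, and $\langle p,q\rangle\ge\|q\|^2$ for all $p\in C$
by~\eqref{eq-proj}. As $x\to\bar x$ through points of differentiability of
$\Phi$, the vectors $\nabla\theta(x)=\nabla\Phi(x)^T\Phi(x)$ stay bounded and
accumulate only in $C$. Therefore,
$\langle\nabla\theta(x),q\rangle\ge\frac12\|q\|^2$ at all such points
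near~$\bar x$.

Fix a small $s>0$. By Fubini's theorem, for almost every $x$ near $\bar x$, the
mapping $\Phi$ is differentiable at almost every point of the segment from $x$
to $x-sq$. Integration along this segment gives
$\theta(x-sq)\le\theta(x)-\frac s2\|q\|^2$. Letting $x\to\bar x$, we contradict
the minimality of $\theta(\bar x)$.
\end{proof}

\begin{cor}[Corollaries 2--4 \cite{AN}]
The set $\SOL(K,F)$ is nonempty in each of the following cases.
\begin{itemize}
\item[(a)] $F:\Rm\to\Rm$ is Lipschitz continuous, $F_K^\nat$ has a closed range
or is norm-coercive, and $\partial F_K^\nat$ has maximal rank away from the
zeros of $F_K^\nat$.
\item[(b)] $F:K\to\Rm$ is Lipschitz continuous and norm-coercive,
$\partial F_K^\nor$ has maximal rank away from the zeros of $F_K^\nor$, and
there is no sequence with $\|v^k\|\to\infty$ along which the cosine of the
angle between $v^k-\Pi_K[v^k]$ and $F(\Pi_K[v^k])$ tends to $-1$.
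\end{itemize}
\end{cor}

\begin{proof}
We apply Theorem~\ref{thm-lip} to the Lipschitz mappings $F_K^\nat$ and
$F_K^\nor$, respectively. Only the norm-coercivity of $F_K^\nor$ in~(b) needs
checking. Suppose that $\|v^k\|\to\infty$ while $F_K^\nor(v^k)$ stays bounded.
With $x^k=\Pi_K[v^k]$ and $n^k=v^k-x^k$, we have $F(x^k)=-n^k+O(1)$. If $n^k$
were bounded along a subsequence, then so would be $F(x^k)$, hence $x^k$, and
hence $v^k$. Thus $\|n^k\|\to\infty$, and the cosine of the angle between $n^k$
and $-n^k+O(1)$ tends to $-1$, which was excluded.
\end{proof}

\subsubsection{Fixed Point Approach}\label{ss-fixed}

Here, we prove the main theorem. Apart from the properties of the projection
in Section~\ref{sec-notions}, we use only the following result.

\begin{thm}[Brouwer's Fixed Point Theorem \cite{Brouwer}]\label{thm-brouwer}
Every continuous mapping of a closed ball of $\Rm$ into itself has a fixed
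point.
\end{thm}

Theorem~8 of~\cite{AN} is the existence assertion below, under the additional
assumption that $\varphi$ is Lipschitz continuous.

\begin{thm}[Main Theorem]\label{thm-main}
Let $K\subseteq\Rm$ be nonempty, closed, and convex. Let $F,\varphi:\Rm\to\Rm$
be continuous, and let $\varphi$ be $\xi$-monotone with constant $c$. Suppose
that, for some $l\ge0$,
\[\|\varphi_K^\nat(x)-F_K^\nat(x)\|\le l\qquad\hbox{for all }x\in\Rm.\]
Then VI$(K,F)$ has a solution. Moreover, for any $a\in K$, every solution $x$
satisfies
\[\|x-a\|\le R:=l+(M/c)^{1/(\xi-1)},\qquad\hbox{where }
M=\max_{\|w\|\le l}\|w-\varphi(a+w)\|.\]
\end{thm}

\begin{proof}
Replacing $K,F,\varphi$ with $K-a$, $F(a+\cdot)$, $\varphi(a+\cdot)$ only
shifts the argument of the natural mappings, so we may assume that $a=0\in K$.
Let $T(x)=\Pi_K[x-F(x)]$. We claim that
\begin{equation}\label{eq-claim}
x=tT(x)\ \hbox{ with }\ 0<t\le1\qquad\Longrightarrow\qquad\|x\|\le R.
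\end{equation}
Given such $x$ and $t$, let
\[z=\Pi_K[x-\varphi(x)],\qquad w=x-tz.\]
Then $w=t(T(x)-z)=t\big(\varphi_K^\nat(x)-F_K^\nat(x)\big)$, so $\|w\|\le l$.
The projection inequality~\eqref{eq-proj} with $y=0$, followed by $t\le1$,
gives
\[\langle\varphi(x),z\rangle\le\langle x-z,z\rangle
\le\langle x-tz,z\rangle=\langle w,z\rangle.\]
Since $tz=x-w$, this says that
$\langle\varphi(x),x-w\rangle\le\langle w,x-w\rangle$. Hence, by
$\xi$-monotonicity,
\[c\|x-w\|^\xi\le\langle\varphi(x)-\varphi(w),x-w\rangle
\le\langle w-\varphi(w),x-w\rangle\le M\|x-w\|.\]
Thus $\|x-w\|\le(M/c)^{1/(\xi-1)}$, and~\eqref{eq-claim} follows.

Now let $B$ be the closed ball of radius $R+1$ about the origin. By
Theorem~\ref{thm-brouwer}, there is $x\in B$ with $x=\Pi_B[T(x)]$. If $T(x)$
were outside $B$, we would have $\|x\|=R+1$ and $x=tT(x)$ with
$t=(R+1)/\|T(x)\|<1$, contrary to~\eqref{eq-claim}. Therefore $x=T(x)$, and $x$
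solves VI$(K,F)$ by~\eqref{eq-fixed}. The bound on all solutions
is~\eqref{eq-claim} with $t=1$.
\end{proof}

We close with three remarks, none of which is needed for the proof.

\begin{rem}[The Lipschitz assumption]
If $\varphi$ is $\xi$-monotone and $L$-Lipschitz on $\Rm$, then
$cr^\xi\le Lr^2$ for all $r>0$, which forces $\xi=2$. Thus, Theorem~8
of~\cite{AN} concerns strongly monotone $\varphi$ only. Theorem~\ref{thm-main}
also covers, for instance, $\varphi(x)=x^3$ on $\mathbb{R}$, with $\xi=4$ and
$c=1/4$.
\end{rem}

\begin{rem}[The role of Brouwer's theorem]
A tool of this strength is unavoidable, because Theorem~8 of~\cite{AN} implies
Brouwer's theorem at once. Let $K$ be the closed unit ball and let $g:K\to K$
be continuous. For $\varphi(x)=x$ and $F(x)=x-g(\Pi_K[x])$, we have
$\varphi_K^\nat=\varphi$ and $F_K^\nat=F$. These differ by at most $1$, and the
solutions of VI$(K,F)$ are the fixed points of $g$. The content of the theorem
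beyond this compact case is the control at infinity, which
is~\eqref{eq-claim}.
\end{rem}

\begin{rem}[The usual coercivity test does not apply]
A standard sufficient condition for solvability is that
$\{x\in K\mid\langle F(x),x-a\rangle<0\}$ be bounded for some $a\in K$
(see Section~2.2 of~\cite{FP}). It can fail under the hypotheses of
Theorem~\ref{thm-main}, even for a linear $\varphi$. Let $K=\mathbb{R}^2_+$, so
that $F_K^\nat(x)=\min\{x,F(x)\}$ componentwise. Take
\[\varphi(x)=(x_1-4x_2,\;4x_1+x_2),\qquad F(x)=\min\{x,\varphi(x)\}+g(x),\]
with $g$ bounded and continuous. Then $\varphi$ is $2$-monotone with $c=1$.
Since $\varphi_K^\nat(x)=\min\{x,F(x)-g(x)\}$, the two natural mappings differ
by at most $\sup\|g\|$. However, at $x=(s,s)$ with $s\to+\infty$, we have
$F(x)=(-3s,s)+O(1)$. Hence $\langle F(x),x-a\rangle=-2s^2+O(s)$ for every~$a$.
\end{rem}

\section{Conclusions}\label{sec-concl}

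In this paper, we proved that a continuous VI is solvable when its natural
mapping is a bounded perturbation of that of a continuous $\xi$-monotone VI.
Testing monotonicity at the perturbation itself gives an a priori bound, and
Brouwer's theorem on a single ball then gives a solution. The argument needs no
degree, no auxiliary VI, no error bound, and no Lipschitz constant. We also
recorded direct proofs, by the known least residual method, of the
Jacobian-based existence results of~\cite{AN}.

\end{document}
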